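# A converse to the uniform convergence theorem for variable kernel estimates: the Cauchy exception

Claude

*Autonomous unpublished manuscript*

*Key words and phrases*: Density estimation, Breiman's estimate, nearest neighbours, necessary conditions, characterization of the Cauchy distribution.

*AMS 2020 subject classifications*: Primary 62G07; secondary 62G20, 62E10, 60F15.

## ABSTRACT

Let $f_n$ be the variable kernel estimate of a density $f$ on $\mathbb R^d$ whose window at each observation extends to the $k$th nearest neighbour. We find all pairs $(f,k)$ for which $\sup_x|f_n(x)-f(x)|\to0$ in probability for every bounded, radially nonincreasing kernel supported on the unit ball. The sufficient conditions of Devroye and Penrod are necessary, with exactly one exception: when $d=1$ and $f$ is a Cauchy density, $k/n$ may accumulate at $1/2$ as well as at $0$. With $k=\lfloor n/2\rfloor$ the uniform error is then of order $n^{-1/2}$ in probability. For a single kernel of this class, $k/n\to0$ remains necessary for every density when $d\ge2$. For the uniform kernel on $[-1,1]$, consistency with $\limsup k/n\ge1/2$ forces the distribution to be Cauchy.

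## RÉSUMÉ

Soit $f_n$ l'estimateur à noyau variable d'une densité $f$ sur $\mathbb R^d$, dont la fenêtre en chaque observation s'étend jusqu'au $k$-ième plus proche voisin. Nous déterminons tous les couples $(f,k)$ pour lesquels $\sup_x|f_n(x)-f(x)|\to0$ en probabilité pour tout noyau borné, radialement décroissant et porté par la boule unité. Les conditions suffisantes de Devroye et Penrod sont nécessaires, à une seule exception près : si $d=1$ et si $f$ est une densité de Cauchy, $k/n$ peut s'accumuler en $1/2$ aussi bien qu'en $0$. Pour $k=\lfloor n/2\rfloor$, l'erreur uniforme est alors d'ordre $n^{-1/2}$ en probabilité. Pour un seul noyau de cette classe, $k/n\to0$ reste nécessaire pour toute densité lorsque $d\ge2$. Pour le noyau uniforme sur $[-1,1]$, la convergence avec $\limsup k/n\ge1/2$ impose une loi de Cauchy.

## 1. INTRODUCTION

A density estimate that spreads each observation over a window is expected to be consistent only if the windows shrink. For the ordinary kernel estimate with a nonnegative kernel this is a theorem: consistency for even one density forces the bandwidth to zero (Devroye 1983). We ask whether the same is true when the windows are determined by nearest neighbours.

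Let $X_1,X_2,\ldots$ be independent with density $f$ on $\mathbb R^d$. Following Breiman, Meisel, and Purcell (1977), put

$$f_n(x)=\frac1n\sum_{i=1}^n\frac1{H_{ni}^d}K\left(\frac{X_i-x}{H_{ni}}\right),\qquad \Delta_n=\sup_x|f_n(x)-f(x)|. \tag{1}$$

Here $1\le k=k_n<n$, and $H_{ni}$ is the $k$th smallest of the distances $\|X_j-X_i\|$, $j\le n$, $j\ne i$. Unless stated otherwise, $k$ is not random. The kernel belongs to the class $\mathcal K$ of densities $K(x)=L(\|x\|)$ with $L$ bounded, nonincreasing, and zero on $(1,\infty)$.

Devroye and Penrod (1986, Theorems 1 and 2) proved the following. Suppose that $f$ is uniformly continuous and that

$$k/n\to0, \tag{2}$$

$$k/\log n\to\infty. \tag{3}$$

Then for every $K\in\mathcal K$ and $\epsilon>0$ there is a $\delta>0$ with

$$P(\Delta_n>\epsilon)\le e^{-\delta k}\quad\text{for all large } n. \tag{4}$$

Condition (2) is also assumed in the $L_1$ consistency theorem of Devroye (1985). Work on the bias and rates of related estimates likewise deals with shrinking windows (Abramson 1982; Hall 1990; Terrell and Scott 1992; Giné and Sang 2010). Cruz Cortés and Scott (2017) obtain consistency with a fixed bandwidth, but they do so by fitting signed weights to the kernels. We know of no earlier result that decides, for a given density, whether (2) is needed in (1). It turns out that there is one family of densities for which it is not.

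THEOREM 1. *Let $f$ be any density on $\mathbb R^d$, and let $1\le k<n$ be any sequence of integers. The following are equivalent.*

(i) *$\Delta_n\to0$ in probability for every $K\in\mathcal K$.*

(ii) *$\Delta_n\to0$ completely for every $K\in\mathcal K$.*

(iii) *$f$ is uniformly continuous, (3) holds, and either (2) holds, or else $d=1$, $f$ is a Cauchy density, and every limit point of $k/n$ is $0$ or $1/2$.*

*Under these conditions (4) holds for every $K\in\mathcal K$.*

REMARK 1. The substance of the theorem is the part concerning (2). The necessity of uniform continuity and of (3) follows from routine arguments; for the former, compare Schuster (1969).

In the exceptional case each window contains half of the sample, and the estimate converges at the parametric rate.

THEOREM 2. *Let $d=1$, let $f$ be a Cauchy density with any location and with scale $\sigma$, and let $K\in\mathcal K$, $B=K(0)$. Write $D_n$ for the Kolmogorov distance between the empirical and true distribution functions, and set $\delta_n=2D_n+|k/n-1/2|$. Then*

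$$\sigma\Delta_n\le16B\delta_n\quad\text{whenever }\delta_n\le1/12. \tag{5}$$

*In particular, if $n\ge2$, $k=\lfloor n/2\rfloor$, and $0<\epsilon\le4B/3$, then*

$$P(\sigma\Delta_n>\epsilon)\le2\exp\left(-\frac{n\epsilon^2}{1152B^2}\right).$$

REMARK 2. The order $n^{-1/2}$ is exact. The estimate is translation equivariant, and shifts of $f$ by $n^{-1/2}$ give contiguous samples. An error $o_P(n^{-1/2})$ would therefore put $f_n$ within $o_P(n^{-1/2})$ of both $f$ and its shift, which is impossible.

REMARK 3. For the standard Cauchy law, the interval with centre $y$ and probability $1/2$ has half-length $\sqrt{1+y^2}$. Thus the nearest-neighbour distances reproduce the square root law of Abramson (1982). The leading bias term of that law, a multiple of $(1/f)^{(4)}$, vanishes for this density (see Giné and Sang 2010, Proposition 2). The exact identity $g_1=f$ in Lemma 4 below is a form of the classical fact that $\lambda Z-(1-\lambda)/Z$ is standard Cauchy when $Z$ is and $0\le\lambda\le1$ (Pitman and Williams 1967).

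Statement (i) concerns all the kernels in $\mathcal K$. Much of the converse survives when only one kernel is used, even if $k$ is chosen from the data.

THEOREM 3. *Fix $K\in\mathcal K$ and a density $f$, and allow $k$ to be a measurable function of $X_1,\ldots,X_n$. Assume that $\Delta_n\to0$ in probability.*

(a) *If $d\ge2$, then $k/n\to0$ in probability.*

(b) *If $d=1$, the same holds unless both $xP(X_1>x)$ and $xP(X_1<-x)$ stay bounded away from $0$ and $\infty$ as $x\to\infty$.*

(c) *If $d=1$ and $f$ is Cauchy, then $\min(k/n,|k/n-1/2|)\to0$ in probability.*

THEOREM 4. *Let $d=1$ and $K=\frac12I_{[-1,1]}$. If $\Delta_n\to0$ in probability and $\limsup k/n\ge1/2$, then $X_1$ has a Cauchy distribution and $\limsup k/n=1/2$.*

REMARK 4. The proof of Theorem 4 gives a characterization of the Cauchy family. Let $X$ have a density with full support, and replace $X$ by a uniform point of the interval that is centred at $X$ and has probability $p\in[1/2,1)$. The law of $X$ is unchanged if and only if $p=1/2$ and $X$ is Cauchy.

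REMARK 5. For a single kernel on the line, our results do not exclude further exceptions among densities with the tails described in Theorem 3(b). For the uniform kernel, this question is open only when $0<\limsup k/n<1/2$.

## 2. PROOFS

Let $\mu$ be the law of $X_1$, $\mu_n$ the empirical measure, and $S_{y,r}$ the closed ball with centre $y$ and radius $r$. The variables $X$ and $U$ are independent, with densities $f$ and $K$. Let $H_n(y)$ be the $(k+1)$st smallest of the distances $\|X_j-y\|$, $j\le n$. Then $H_n$ is 1-Lipschitz and $H_n(X_i)=H_{ni}$.

If $\mu$ has full support and $0<p<1$, the equation $\mu(S_{y,R_p(y)})=p$ defines a positive 1-Lipschitz function $R_p$. We call $p\in(0,1)$ a *stationary level* for $(f,K)$ if $\mu$ has full support and

$$X+R_p(X)U\ \text{ has law }\mu. \tag{6}$$

The test function arguments in Lemmas 2 and 5 are adapted from the usual drift criteria for Markov chains (Meyn and Tweedie 1993).

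LEMMA 1. *Let $K\in\mathcal K$. Fix a sequence of distinct observations for which $\mu_n\to\mu$ weakly. If $k/n\to p>0$ and $\Delta_n\to0$ along a subsequence, then $p$ is a stationary level.*

*Proof.* All limits are along the subsequence. Let $Z_n$ have law $\mu_n$ and be independent of $U$. Then $Z_n+H_n(Z_n)U$ has density $f_n$, and by Scheffé's theorem it tends to $X$ in law. Since

$$H_n(0)\|U\|\le\|Z_n+H_n(Z_n)U\|+2\|Z_n\|$$

and the right side is tight, $H_n(0)$ is bounded. By the Arzelà–Ascoli theorem we may assume that $H_n\to R$ locally uniformly. Consequently $X+R(X)U$ has law $\mu$.

The closed ball with centre $y$ and radius $H_n(y)$ contains more than $k$ observations, and its interior contains at most $k$. Boundaries of balls are $\mu$-null, so $\mu(S_{y,R(y)})=p$. In particular $R>0$.

Finally, $K$ is positive near the origin. Hence the support of $X+R(X)U$ contains a neighbourhood of every point of the support of $X$. The support of $\mu$ is therefore both open and closed, and equals $\mathbb R^d$. It follows that $p<1$ and $R=R_p$. Q.E.D.

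LEMMA 2. *If $d\ge2$ and $K\in\mathcal K$, no density has a stationary level.*

*Proof.* Suppose that (6) holds. Put $X'=X+R_p(X)U$, $\phi(x)=\log(1+\|x\|^2)$, and $W=\phi(X')-\phi(X)$. The Laplacian of $\phi$ is

$$\frac{2d+(2d-4)\|x\|^2}{(1+\|x\|^2)^2}>0.$$

As $K$ is radial, $E(W\mid X)>0$. Also, $W$ is bounded above, because $\|X'\|\le2\|X\|+R_p(0)$. These two facts show that $W$ is integrable and $EW>0$.

On the other hand, $\min(\phi(X'),M)-\min(\phi(X),M)$ has mean zero by (6) and is dominated by $|W|$. Letting $M\to\infty$ gives $EW=0$, a contradiction. Q.E.D.

LEMMA 3. *If $d=1$, $K\in\mathcal K$, and there is a stationary level $p$, then $xP(X>x)$ and $xP(X<-x)$ are bounded away from $0$ and $\infty$ as $x\to\infty$.*

*Proof.* Write $R=R_p$, and define

$$\Psi(u)=E|u-U|-|u|=2E(U-|u|)_+,\qquad \psi_y(x)=R(y)\Psi\left(\frac{x-y}{R(y)}\right).$$

Since $\Psi(u)\le(1-|u|)_+$, we have

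$$0\le\psi_y(x)\le(R(y)-|x-y|)_+\le R(x).$$

Thus $\Phi(x)=E\psi_X(x)$ is finite and continuous. For smooth $\phi$ with compact support,

$$\int\phi''\psi_y=2\{E\phi(y+R(y)U)-\phi(y)\},$$

so (6) gives $\int\phi''\Phi=0$. Hence $\Phi$ is affine. Being nonnegative and not identically zero, it equals a constant $C>0$.

If $\psi_y(x)>0$, then $x<y+R(y)\le2y_++R(0)$. For $x\ge3R(0)$ this implies $y>x/3$. Therefore

$$C\le(x+R(0))P(X>x/3),$$

which is the lower bound.

For the upper bound, choose $\eta>0$ with $\Psi(2\eta)>0$. Once $P(X\ge x/2)<p$, we have $R(y)\ge x/2$ for all $y\ge x$. It follows that

$$C\ge\tfrac12x\,\Psi(2\eta)\,P(x\le X\le(1+\eta)x).$$

Apply this at the points $(1+\eta)^jx$, $j\ge0$, and sum. The left tail is treated in the same way. Q.E.D.

LEMMA 4. *Let $f(x)=1/\{\pi(1+x^2)\}$, $R(y)=\sqrt{1+y^2}$, and $K\in\mathcal K$.*

(a) *With $\tau=\cot\pi p$,*

$$R_p=\sqrt{R^2+\tau^2}-\tau. \tag{7}$$

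*In particular, $R_{1/2}=R$ and $|\log(R_p/R)|\le|\tau|$.*

(b) *The function*

$$g_s(x)=\int\frac1{R(y)}K\left(\frac{y-x}{sR(y)}\right)\mu(dy) \tag{8}$$

*equals $sf(x)$ for $0<s\le1$, and is at most $s^2f(x)$ for $s\ge1$.*

(c) *The set of stationary levels is $\{1/2\}$.*

*Proof.* The equation $\arctan(y+h)-\arctan(y-h)=\pi p$ gives $2h\tau=1+y^2-h^2$. This yields (7), and hence $\log(R_p/R)=-\operatorname{arsinh}(\tau/R)$. Part (a) follows.

For (b), consider

$$m_t(x)=\int\frac{I_{|y-x|\le tR(y)}}{R(y)}\,\mu(dy).$$

By symmetry we may take $x=\tan\varphi$ with $0\le\varphi<\pi/2$. On substituting $y=\tan\theta$, the condition in the indicator becomes $|\sin(\theta-\varphi)|\le t\cos\varphi$. Both this condition and $|\cos\theta|$ have period $\pi$. Thus

$$m_t(x)=\frac1\pi\int_{\varphi-\beta}^{\varphi+\beta}|\cos\theta|\,d\theta,\qquad \beta=\arcsin\min(1,t\cos\varphi).$$

If $t\le1$, then $\varphi+\beta\le\pi/2$, and

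$$m_t(x)=\frac2\pi\cos\varphi\sin\beta=2tf(x).$$

If $t>1$, then $\varphi+\beta\ge\pi/2$, so that $\sin\varphi\ge\cos\beta$, and

$$m_t(x)=\frac2\pi(1-\sin\varphi\cos\beta)\le\frac2\pi\sin^2\beta\le2t^2f(x).$$

For $0<v<B=K(0)$, the set $\{K>v\}$ is an interval with endpoints $\pm t(v)$, where $0\le t(v)\le1$ and $\int_0^B2t(v)\,dv=1$. Since $g_s=\int_0^Bm_{st(v)}\,dv$, we obtain (b).

The identity $g_1=f$ says that $1/2$ is stationary. Let $p$ be any stationary level. The variables $X+R_p(X)U$ and $X+R(X)U$ have the same law and differ by at most $2|\tau|$. Truncation and dominated convergence give

$$E\{|X+R_p(X)U|-|X+R(X)U|\}=0.$$

Now $E|y+hU|=|y|+h\Psi(y/h)$ is nondecreasing in $h$, and strictly increasing where $\Psi(y/h)>0$. If $\tau\ne0$, then $R_p-R$ has a constant strict sign. The conditional expectation of the difference given $X=y$ then never changes sign, and is nonzero for $y$ near $0$. This is impossible, so $p=1/2$. Q.E.D.

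The last lemma supplies the uniqueness in Theorem 4. For $z,t\in(0,1)$, put $w=2z^2-1$ and

$$\kappa(z,t)=tI_{t<z}+(z-t)I_{t\ge z}-\operatorname{sgn}(w)\,tI_{t<|w|}+(1-z^2)I_{t\ge|w|}. \tag{9}$$

Let $Y_0(t)=t/\sqrt{1-t^2}$, and define

$$Qg(z)=\frac1{(1-z^2)Y_0(z)}\int_0^1\kappa(z,t)Y_0(t)g(t)\,dt.$$

LEMMA 5. *We have $\kappa\ge0$ and $Q1=1$. Every continuous $g\ge0$ on $(0,1)$ with $g\ge Qg$ is constant.*

*Proof.* Since $w<z$, the case $z\le t<|w|$ occurs only when $w<0$. Therefore

$$\kappa(z,t)=\begin{cases}(1-\operatorname{sgn}w)\,t,&t<\min(z,|w|),\\ t+1-z^2,&|w|\le t<z,\\ z,&z\le t<|w|,\\ 1-t+z(1-z),&t\ge\max(z,|w|).\end{cases} \tag{10}$$

Thus $\kappa\ge0$, and $\kappa(z,t)>0$ when $t>w$.

Let $J(z)=\int_0^ztY_0(t)\,dt=\frac12(\arcsin z-z\sqrt{1-z^2})$, an odd function on $[-1,1]$. We have $\arcsin w=2\arcsin z-\pi/2$ and $\sqrt{1-w^2}=2z\sqrt{1-z^2}$. Hence (9) gives

$$\begin{aligned}\int_0^1\kappa(z,t)Y_0(t)\,dt&=2J(z)-J(1)+z\sqrt{1-z^2}-J(w)+(1-z^2)\sqrt{1-w^2}\\&=z\sqrt{1-z^2}.\end{aligned}$$

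This proves that $Q1=1$.

Now let $g$ be as in the statement. After subtracting a constant we may assume that $\inf g=0$. If $g(z)=0$ for some $z$, then $g$ vanishes on $[w,1)\cap(0,1)$. The iterates of $z\mapsto2z^2-1$ decrease until they leave $(0,1)$, which takes finitely many steps, as one sees by writing $z=\cos\theta$. Hence $g\equiv0$.

It remains to exclude the case $g>0$. For $z\le1/4$, (10) gives $\kappa(z,t)=z$ on $1/4<t<7/8$, so that

$$g(z)\ge\int_{1/4}^{7/8}Y_0g>0.$$

Thus $g$ is bounded away from zero on $(0,z_0]$ for every $z_0<1$.

To deal with the other endpoint, let $V(z)=-\log(1-z)$. Write $z=1-\epsilon$ and $t=1-s\epsilon$, and let $\epsilon\to0$. In the variable $s$, the probability measure that defines $Qg(z)$ is carried by $(0,4-2\epsilon]$. Its density is $(1+o(1))\kappa/(2\sqrt s)$, where the $o(1)$ is uniform in $s$. By (10), $\kappa\le2\epsilon$ for $s\le1$, and $\kappa=1+O(\epsilon)$ for $1<s\le4-2\epsilon$. It follows that

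$$QV(z)-V(z)\to-\int_1^4\frac{\log s}{2\sqrt s}\,ds<0.$$

Choose $z_0$ with $QV<V$ on $(z_0,1)$, and put $m=\inf_{(0,z_0]}g>0$. Let $\eta>0$. If $g+\eta V$ took a value below $m$, it would attain its minimum over $(0,1)$ at some $z>z_0$. At that point,

$$(g+\eta V)(z)>Q(g+\eta V)(z)\ge(g+\eta V)(z),$$

which is absurd. Letting $\eta\to0$, we get $g\ge m$, contrary to $\inf g=0$. Q.E.D.

*Proof of Theorem 1.* Clearly (ii) implies (i). In Parts 1–3 we assume (i) and derive (iii). Fix a continuous $K\in\mathcal K$, and note that $K_t(x)=t^{-d}K(x/t)$ belongs to $\mathcal K$ for $0<t\le1$.

*Part 1.* With the kernel $K$, each $f_n$ is continuous and has compact support. Along a subsequence, $f_n\to f$ uniformly with probability one. So $f$ is uniformly continuous.

*Part 2.* Suppose that $k\le C\log n$ along a subsequence, to which we restrict $n$. Choose a ball $S_{x_0,2\rho}$ on which $0<\alpha\le f\le2\alpha$. With $c$ the volume of the unit ball, define $r$ by $2\alpha cr^d=(\log n)/(2n)$.

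For large $n$, the ball $S_{x_0,\rho}$ contains $\lfloor n^{3/4}\rfloor$ disjoint balls $S_{x_j,r}$. Each is free of observations with probability at least $\frac12n^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, one of the balls is empty with probability tending to one.

Let $M^d=\max(8C,32)$. For large $n$, the number of observations in $S_{x_j,Mr}$ is binomial with mean at least $\max(2k,8\log n)$. By Chernoff's bound, it is at most $k$ with probability at most $1/n$. So, with probability tending to one, $H_n(x_j)\le Mr$ for all $j$.

Take $t=1/(M+1)$. On the last event, $\|X_i-x_j\|\le tH_{ni}$ implies

$$\|X_i-x_j\|\le t(Mr+\|X_i-x_j\|),$$

that is, $X_i\in S_{x_j,r}$. The estimate with kernel $K_t$ therefore vanishes at the centre of an empty ball, and $P(\Delta_n\ge\alpha)\to1$. This contradicts (i), and proves (3).

*Part 3.* Let $p>0$ be a limit point of $k/n$. For each $t\in(0,1]$ there is a subsequence along which $k/n\to p$ and the error of the estimate with kernel $K_t$ tends to zero almost surely. By Lemma 1, $p$ is stationary for every $K_t$. By Lemma 2, $d=1$.

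The function $R_p$ does not depend on the kernel. Hence, for smooth $\phi$ with compact support,

$$E\phi(X+tR_p(X)U)=E\phi(X),\qquad0\le t\le1.$$

For $t\le1/2$ and $|u|\le1$ we have $|y+tR_p(y)u|\ge(|y|-R_p(0))/2$. Thus only values of $X$ in a fixed compact set contribute, and we may differentiate any number of times at $t=0$. As in the bias expansions of Hall (1990), this gives

$$E(U^j)\int\phi^{(j)}R_p^jf=0,\qquad j\ge1.$$

The case $j=2$ shows that $R_p^2f$ is affine. It is nonnegative, so it equals a constant $C'>0$. The case $j=4$ shows that $R_p^4f=C'R_p^2$ is a polynomial of degree at most three. This polynomial is positive, and it is not constant because $f=C'/R_p^2$ is integrable. It is therefore a quadratic without real zeros, and $f$ is a Cauchy density. Stationary levels are unchanged by affine maps of the line, so Lemma 4(c) gives $p=1/2$.

*Part 4.* Assume (iii), and let $K\in\mathcal K$ be arbitrary. The sequence equal to $k$ when $k<n/4$, and to $\lfloor\sqrt n\rfloor$ otherwise, satisfies (2) and (3). The theorem of Devroye and Penrod thus gives (4) along the indices with $k<n/4$.

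If infinitely many indices remain, then $f$ is Cauchy and $k/n\to1/2$ along them. We use (5), which is proved next, and the inequality

$$P(D_n>u)\le2e^{-2nu^2} \tag{11}$$

of Massart (1990). Together they show that $P(\Delta_n>\epsilon)$ is exponentially small in $n$ along these indices. So (4) holds for the whole sequence, and (3) makes the bound summable. Q.E.D.

*Proof of Theorem 2.* By equivariance, assume that $f$ is standard Cauchy. We use the notation of Lemma 4, and suppose that $\delta_n\le1/12$.

Every interval $I$ satisfies $|\mu_n(I)-\mu(I)|\le2D_n$. Hence, for every $y$, the number $q=\mu(S_{y,H_n(y)})$ is within $\delta_n$ of $1/2$. Since $H_n(y)=R_q(y)$ and $|\cot\pi q|\le\tan\pi\delta_n\le4\delta_n$, Lemma 4(a) gives

$$\lambda^{-1}R\le H_n\le\lambda R,\qquad\lambda=e^{4\delta_n}.$$

Let $g_{n,s}$ be defined by (8) with $\mu_n$ in place of $\mu$. The monotonicity of $L$ yields

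$$\lambda^{-1}g_{n,1/\lambda}\le f_n\le\lambda g_{n,\lambda}. \tag{12}$$

The integrand in (8) is the integral, over $0<v<B$ and $0<v'<1$, of the indicator of

$$\left\{y:\ K\left(\frac{y-x}{sR(y)}\right)>v,\ \ \frac1{R(y)}>v'\right\}.$$

The first condition is a polynomial inequality in $y$ of degree at most two, and the second defines an interval. The set is thus a union of at most two intervals. Therefore $|g_{n,s}(x)-g_s(x)|\le4BD_n$ for all $s$ and $x$.

By (12) and Lemma 4(b),

$$\lambda^{-2}f-4BD_n\le f_n\le\lambda^3f+4\lambda BD_n.$$

We have $f\le1/\pi$, $B\ge1/2$, and $1-\lambda^{-2}\le\lambda^3-1\le12(e-1)\delta_n$. Consequently

$$\Delta_n\le\left(\frac{24(e-1)}\pi+2e^{1/3}\right)B\delta_n\le16B\delta_n.$$

If $k=\lfloor n/2\rfloor$, then $|k/n-1/2|\le1/(2n)\le D_n$, so $\delta_n\le3D_n$. The probability bound follows from (11) with $u=\epsilon/(48B)\le1/36$. Q.E.D.

*Proof of Theorem 3.* Every subsequence has a further subsequence along which $\Delta_n\to0$ almost surely. By Lemma 1, with probability one, every positive limit point of $k/n$ along the latter is a stationary level. Lemma 2, Lemma 3, and Lemma 4(c) now give (a), (b), and (c), respectively. Q.E.D.

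*Proof of Theorem 4.* By Lemma 1, $p=\limsup k/n$ is a stationary level. From here on we use only (6) and $1/2\le p<1$. Write $R=R_p$. The plan is to parametrize the line by the slope of $R$, and then to compare certain intervals with the level sets of $f$. This turns the nonlinear equation (6) into the linear inequality of Lemma 5.

*Part 1.* Let $F$ be the distribution function of $X$, and put $a(y)=y-R(y)$, $b(y)=y+R(y)$. These functions are continuous and nondecreasing. They are strictly increasing, because $F$ is strictly increasing, $F(b)-F(a)=p$, and $a+b=2y$.

Translate the line so that the quantiles of orders $1-p$ and $p$ are $-\gamma$ and $\gamma$. Then $\gamma\ge0$, with equality only if $p=1/2$. The ranges of $a$ and $b$ are $(-\infty,-\gamma)$ and $(\gamma,\infty)$. In particular $R(y)>|y|$, so the positive continuous function $R$ is bounded away from zero.

Rescale the line so that $\int f/(2R)=1$, and set

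$$G(y)=\int_{-\infty}^y\frac f{2R}.$$

The density of $X+R(X)U$ at $x$ is the $dG$-measure of $\{y:a(y)\le x\le b(y)\}$. By (6), after changing $f$ on a null set,

$$f(a(y))=G(y),\qquad f(b(y))=1-G(y),\qquad f=1\ \text{ on }[-\gamma,\gamma]. \tag{13}$$

Thus $f$ is continuous and positive, and $R$ is continuously differentiable by the implicit function theorem. Differentiating $F(b)-F(a)=p$ gives $f(b)(1+R')=f(a)(1-R')$. In view of (13),

$$R'=2G-1,\qquad RR''=f. \tag{14}$$

*Part 2.* By (14), $R'$ has a continuously differentiable increasing inverse $y:(-1,1)\to\mathbb R$. Define

$$Y(z)=y(z)-y(-z),\qquad T(z)=R(y(z))+R(y(-z)).$$

Then $Y$ is odd, $T$ is even, and $T'=zY'$. Moreover,

$$T(z)-Y(z)=b(y(-z))-a(y(z))\to2\gamma\quad\text{as }z\to1.$$

Integrating $(T-Y)'=-(1-z)Y'$ and using Tonelli's theorem, we see that $Y$ is integrable and that

$$T(z)=2\gamma+zY(z)+\int_z^1Y(t)\,dt.$$

Hence the odd function $A(z)=\int_0^zT$ satisfies

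$$A(z)=2\gamma z+2\int_0^ztY(t)\,dt+z\int_z^1Y(t)\,dt,\qquad0\le z\le1. \tag{15}$$

*Part 3.* Fix $z\in(0,1)$, and let $I_z=[y(-z),y(z)]$. This interval has length $Y(z)$, and by (14) its probability is

$$\int_{I_z}RR''=\int_{-z}^zR(y(t))\,dt=A(z).$$

By (13) and (14), for $-1<t<1$ the level set $\{f>(1-t)/2\}$ is the interval with endpoints $a(y(-t))$ and $b(y(t))$. Its length is $Y(t)+T(t)$.

Put $r=1-z^2$ and $w=1-2r=2z^2-1$. Then

$$A(z)-rY(z)=\int_{I_z}(f-r)\le\int(f-r)_+=\frac12\int_{-1}^w(Y+T). \tag{16}$$

Since $Y$ is odd and $T$ is even, (16) can be rewritten as

$$(1-z^2)Y(z)\ge A(z)-\frac{A(1)+A(w)}2+\frac12\int_{|w|}^1Y.$$

Substitute (15), using $A(w)=\operatorname{sgn}(w)A(|w|)$. With $\kappa$ as in (9), the result is

$$(1-z^2)Y(z)\ge2\gamma z(1-z)+\int_0^1\kappa(z,t)Y(t)\,dt. \tag{17}$$

*Part 4.* The function $g=Y/Y_0$ is positive and continuous on $(0,1)$, and (17) shows that $g\ge Qg$. By Lemma 5, $g$ is constant and $g=Qg$. So (17) forces $\gamma=0$, that is, $p=1/2$. It also follows that equality holds in (17), and therefore in (16), for every $z$.

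Equality in (16) means that $f\ge r$ on $I_z$ and $f\le r$ outside $I_z$. By continuity, $f(y(\pm z))=1-z^2$. In other words, $f=1-(R')^2$. Combined with (14), this gives $(R^2)''=2$. As $R>0$, there are constants $y_0$ and $\sigma>0$ such that

$$R^2(x)=(x-y_0)^2+\sigma^2,\qquad f(x)=1-R'(x)^2=\frac{\sigma^2}{(x-y_0)^2+\sigma^2}.$$

The normalized variable is therefore Cauchy, and so is the original one. Q.E.D.
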